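# Realizability of Operator Krylov Chains Is Undecidable for a Single Probe Qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

A probe coupled to an infinite-temperature bath reveals the operator Krylov Jacobi matrix of each of its observables. We ask which Jacobi matrices can occur. For one or two Pauli components of a qubit, every finite list of positive Lanczos coefficients occurs, and one bath spin per Lanczos step suffices. For all three components, we prove that the question is undecidable. This holds even when the three lists coincide and are promised to be either exactly realizable or at a positive distance from all realizable data. The bath needed to reproduce a realizable list has no computable size bound, and some finite list produced by an infinite bath cannot be approximated by finite baths. The same conclusions hold for a single two-valued observable with unequal multiplicities, and for a three-level observable with unequally spaced algebraic eigenvalues. The proof encodes an arbitrary synchronous quantum correlation in one probe spectral measure and then applies MIP\* = RE.

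## 1 Introduction

A quantum sensor reports on an environment that cannot be inspected directly. It is therefore useful to know which signals are possible at all. An impossible signal refutes the assumptions of the experiment without reference to any model of the environment.

Work on restricted access has concentrated on recovering a Hamiltonian that is assumed to exist [2–5]. The Quantum Krylov Learning protocol of Matsuura, Kawamura, Salfi and Iso [1] is unusual in assuming no model. It requires only a finite-dimensional Hamiltonian and a maximally mixed bath. From the autocorrelation of a probe observable, it returns a spectral measure and the associated Lanczos coefficients. Its authors point out that the measure must be positive, normalized and even, and they propose these properties as consistency checks.

We ask whether these are the only checks and, if they are not, what the complete list is.

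The answer depends sharply on what is measured. For one or two axes of a qubit, the checks of Ref. [1] are complete at every finite Krylov depth (Proposition 1). A third axis brings new constraints, the simplest being $\beta_2^2\ge\beta_1^2/2$ for an isotropic probe (Proposition 2). Our central result is that no algorithm can generate all of these constraints (Theorem 3). The same happens for one population readout of a three-level probe.

The computational input is the theorem MIP\* = RE [6], which concerns two separated parties with many measurement settings. A probe experiment has one system of fixed dimension, and its output is one even function of time. Our technical contribution is to show that this function can contain an entire synchronous Bell correlation (Theorem 4). Every Hamiltonian with the prescribed autocorrelation must have the corresponding measurements in its operator algebra.

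Section 2 fixes the setting, and Sec. 3 treats the elementary constraints. Section 4 states the two theorems. Section 5 discusses earlier work and the limits of the results, and Sec. 6 concludes. The appendices contain the full proofs of the theorems.

## 2 Setup and Observables

A *bath* is a von Neumann algebra $\mathcal N$ with a faithful normal tracial state, which plays the role of the infinite-temperature state. We call it *finite* if it is a full matrix algebra $M_{d_b}$, as in Ref. [1]. It is a *qubit bath* if $d_b$ is a power of two. A Hamiltonian is any self-adjoint $H\in M_{d_p}\otimes\mathcal N$, where $d_p$ is the probe dimension. All traces are normalized and written $\operatorname{tr}$.

For a probe observable with $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=1$, put $A(t)=e^{iHt}Ae^{-iHt}$ and

$$
C_A(t)=\operatorname{tr}[A(t)A]=\int e^{i\omega t}\,d\mu_A(\omega).\tag{1}
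$$

The probability measure $\mu_A$ is even. Its Jacobi matrix $J$ has zero diagonal and hopping coefficients $\beta_1,\beta_2,\dots$, which are set to zero once the chain terminates.

At depth $m$ we use the moment vector $v(\mu)\in\mathbb R^m$, with entries

$$
v_j=\int\omega^{2j}d\mu=(J^{2j})_{00}=\beta_1^2\cdots\beta_j^2+\text{a polynomial in }\beta_1^2,\dots,\beta_{j-1}^2 .\tag{2}
$$

We abbreviate Eq. (2) as $v=\Psi(\beta)$. The system is triangular, so $\Psi(\beta)=\Psi(b)$ with all $b_n>0$ implies $\beta=b$.

We consider three experiments.

- **(Q)** The probe is a qubit, and $\sigma^x,\sigma^y,\sigma^z$ are all measured.
- **(P)** One observable $A=(P-p)/\sqrt{p(1-p)}$ is measured, where $P$ is a probe projection of trace $p\notin\{0,\frac12,1\}$. Replacing $P$ by $1-P$ if necessary, we take $p<1/2$.
- **(T)** The probe has three levels, and one observable is measured. Its eigenvalues $a_1<a_2<a_3$ are algebraic and not equally spaced, so that $a_2\ne0$.

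A bath *produces* a list $b\in(0,\infty)^m$ if some Hamiltonian has $\beta_n=b_n$ for all $n\le m$ and every measured observable. The list is *realizable* if a finite bath produces it. It is *excluded* if, for some $\varepsilon>0$, no Hamiltonian with a finite bath has $|\beta_n-b_n|\le\varepsilon$ for all $n\le m$ and every measured observable.

A *direct sum* of Hamiltonians means a Hamiltonian that is block diagonal in the bath. Its spectral measures are the mixtures of those of the blocks.

Let $\mu_H$ be the average of the spectral measures of the measured observables. In (Q), take the direct sum of the three Hamiltonians obtained from $H$ by cyclically permuting the probe axes. Its spectral measure is $\mu_H$ on every axis. It therefore suffices to study $\mu_H$, and we define

$$
\mathcal K_m=\text{closure of }\{v(\mu_H): H\text{ has a finite bath}\}.\tag{3}
$$

Since $\Psi$ is continuous, every list with $\Psi(b)\notin\mathcal K_m$ is excluded.

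## 3 Elementary Constraints on the Jacobi Matrix

We first record the unconstrained cases. The construction is the familiar free-fermion one [2,7].

**Proposition 1 (Two axes are unconstrained).** *For any $b,b'\in(0,\infty)^m$, a chain of $m$ bath qubits gives $\sigma^x$ the coefficients $b$ and $\sigma^y$ the coefficients $b'$. Every list also occurs for a single observable whose spectrum, with multiplicities, is symmetric about zero.*

*Proof.* Put the probe at site 0 and take

$$
H=\tfrac12\sum_{n=1}^m\left(b_n\,\sigma^y_{n-1}\sigma^x_n-b_n'\,\sigma^x_{n-1}\sigma^y_n\right).
$$

The orthonormal strings $\gamma_n=\sigma^z_0\cdots\sigma^z_{n-1}\sigma^x_n$ obey $[H,\gamma_n]=ib_n\gamma_{n-1}-ib_{n+1}\gamma_{n+1}$, with $b_0=b_{m+1}=0$. The strings ending in $\sigma^y_n$ obey the same recurrence with $b'$.

If $A$ has symmetric spectrum, add one bath qubit. Then $A\otimes1$ is unitarily equivalent to $|A|\otimes\sigma^x$, and we attach the chain to the second factor. ∎

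Three axes behave like a projection of trace $1/4$. Introduce an idle spectator qubit with Pauli matrices $\tilde\sigma^\alpha$, and let $P=\frac14(1-\sum_\alpha\sigma^\alpha\tilde\sigma^\alpha)$ be the singlet projection. Then

$$
\operatorname{tr}[P(t)P]=\tfrac1{16}\left[1+C_x(t)+C_y(t)+C_z(t)\right].
$$

Thus (P), and also (Q) with $p=1/4$, satisfies

$$
\operatorname{tr}[P(t)P]=p^2+p(1-p)\int e^{i\omega t}d\mu_H(\omega).\tag{4}
$$

The spectator is only a device of proof.

**Proposition 2 (A first constraint).** *In (P), every list of length $m\ge2$ produced by a bath satisfies $b_2^2\ge(1-2p)\,b_1^2$. In (Q), it satisfies $b_2^2\ge b_1^2/2$, and this constant is sharp.*

*Proof.* Put $V=PH(1-P)$, so that $\|[H,P]\|_2^2=2\operatorname{tr}VV^\dagger$. The diagonal blocks of $[H,[H,P]]$ are $2VV^\dagger$ and $-2V^\dagger V$. Since $VV^\dagger$ is supported on $P$, Cauchy–Schwarz gives

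$$
\|[H,[H,P]]\|_2^2\ge8\operatorname{tr}\!\left[(VV^\dagger)^2\right]\ge\frac2p\,\|[H,P]\|_2^4 .
$$

By Eq. (4), this says $v_2\ge2(1-p)v_1^2$. Now use $v_1=b_1^2$ and $v_2=b_1^2(b_1^2+b_2^2)$. In (Q), symmetrizing $H=\sigma^z/2$ over the axes gives $b_1^2=2/3$ and $b_2^2=1/3$. ∎

## 4 Undecidability of Realizability

### 4.1 No consistency test is complete

A *consistency test* is an algorithm that receives a finite list of positive rational numbers and never rejects a list produced by a qubit bath. It may run forever on the lists that it does not reject. Any computable sequence of valid polynomial inequalities or semidefinite relaxations defines such a test.

**Theorem 3 (Undecidability).** *The following hold in each of the experiments (Q), (P) and (T).*

*(a) Every consistency test fails to reject some excluded rational list. In particular, no algorithm distinguishes realizable lists from excluded lists.*

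*(b) There is no computable function $D(b,\varepsilon)$ such that every realizable rational list $b$ is matched to within $\varepsilon$ by a bath of dimension at most $D(b,\varepsilon)$.*

*(c) Some excluded rational list is produced exactly by a bounded Hamiltonian with an infinite bath.*

*(d) For some fixed $m$, the realizable lists of length $m$ do not form a semialgebraic set.*

Supplying a tolerance does not help in (a). Suppose an algorithm with input $(b,\varepsilon)$ accepted realizable lists and rejected lists that are $\varepsilon$-far from all realizable data. Running it for $\varepsilon=1,\frac12,\frac13,\dots$ in parallel would give a consistency test that rejects every excluded list.

Part (c) shows that the finite-dimensionality assumption of Ref. [1] has observable consequences. Those consequences survive the usual thermodynamic limit. On a spin lattice with finite-range interactions, the first $m$ coefficients depend on a finite region, so no such lattice produces the list in (c).

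### 4.2 Quantum correlations inside one spectral measure

Let $\mathsf X$ and $\mathsf Y$ be finite sets of questions and answers. A *correlation in* a tracial von Neumann algebra is an array

$$
c(xa,yb)=\operatorname{tr}[E_{xa}E_{yb}],\qquad x,y\in\mathsf X,\quad a,b\in\mathsf Y,\tag{5}
$$

where the $E_{xa}$ are projections with $\sum_aE_{xa}=1$. Write $\mathcal C_{\rm fin}$ for the set of correlations in matrix algebras, and $\mathcal C_{\rm tr}$ for those in arbitrary tracial von Neumann algebras. These are the tracial forms of synchronous Bell correlations [8].

An array is *admissible* if it is nonnegative and symmetric and satisfies

$$
\sum_bc(xa,yb)=c(xa,xa),\qquad\sum_ac(xa,xa)=1 .
$$

Admissible arrays form a rational polytope containing $\mathcal C_{\rm tr}$. They satisfy $c(xa,xb)=0$ for $a\neq b$.

**Theorem 4 (Embedding).** *Fix one of the three experiments. From $\mathsf X$ and $\mathsf Y$ one can compute an integer $m$, a set $\Omega$ of $m$ rational frequencies, and an affine map $c\mapsto\mu_c$ with algebraic coefficients. The map sends admissible arrays to even signed measures on $\Omega$ and has the following properties.*

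*(i) $\mu_c=\mu_H$ for some $H$ with a finite bath if and only if $c\in\mathcal C_{\rm fin}$.*

*(ii) $\mu_c=\mu_H$ for some $H$ with an arbitrary bath if and only if $c\in\mathcal C_{\rm tr}$.*

*(iii) $v(\mu_c)\in\mathcal K_m$ if and only if $c\in\overline{\mathcal C_{\rm fin}}$.*

**Sketch of the proof.** There are three steps.

(I) We place the projections $E_{xa}$ at widely separated positions on a cyclic clock. The measured projection is their sum over a moving window. Its autocorrelation is an affine function of $c$, and this defines $\mu_c$.

(II) Conversely, suppose a projection has this autocorrelation. Along a subgroup of the sample times, the autocorrelation is a triangular pulse. For $p<1/2$, this forces the projection to be a window sum of the outcomes of a much finer measurement. This step fails at $p=1/2$.

(III) The autocorrelation averages over the origin and direction of the clock. We reconstruct a projective measurement of both. Conditioning on its outcome recovers projections satisfying Eq. (5).

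Appendix A carries out these steps. Appendix B deduces Theorem 3.

## 5 Discussion

### 5.1 Comparison with related results

At a single time, the reduced dynamics of a probe with a tracial bath is a *factorizable channel*. Haagerup and Musat [9] showed that approximability of all such channels by finite baths is equivalent to the Connes embedding conjecture. It therefore fails in some dimension, by Ref. [6]. Musat and Rørdam [10] found channels that need an infinite bath for exact realization in every dimension at least 11.

Neither phenomenon occurs for a qubit at a single time, because unital qubit channels are mixtures of unitaries [11]. Theorem 3 reaches dimension two by using the dynamics generated by one Hamiltonian. By Proposition 1, three is the least possible number of Pauli axes, and three is the least possible probe dimension for a single observable.

Undecidability is also known for Bell correlations of constant size [12] and for independent set games [13]. Those results allow a separate measurement for each question. Here all measurements must be recovered from the time translates of one projection of prescribed trace.

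For open systems, fitting a Markovian generator is NP-hard [14], and temporal correlations can witness the dimension of an environment [15]. Theorem 3(b) shows that, for a maximally mixed environment, the dimension required by finitely many Lanczos coefficients has no computable bound.

Several ingredients have antecedents. Codenotti, Gerace and Vigna [16] used integers with distinct sums to embed graphs in circulant graphs. Lemma 5 is an operator analog of the equality case in Katona's circle argument [17]. Forcing commutation through orthogonality relations follows the spirit of Ji's gadgets [18]. Deriving parts (b) and (c) from uncomputability follows Refs. [6,19].

### 5.2 Scope of the results

The results do not conflict with the reconstruction theorem of Ref. [1]. That theorem starts from data produced by a Hamiltonian, whereas we ask whether such a Hamiltonian exists.

As in Ref. [1], no locality is imposed. The lists that we construct are very long, and their distance from realizable data may be very small. We do not propose an experiment based on them. Proposition 2 is the constraint that can be used in practice.

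### 5.3 Open directions

The results classify two-valued observables, and three-level observables with algebraic eigenvalues. In both classes the problem is trivial for a symmetric spectrum and undecidable otherwise. We conjecture the same dichotomy in every dimension, but have not proved it.

We also do not know whether undecidability persists at a fixed relative tolerance, or when the Hamiltonian is required to be geometrically local.

## 6 Conclusion

Positivity describes all finite lists of Lanczos coefficients on one or two axes of a probe qubit. With three axes, the probe spectral measures contain every set of synchronous quantum correlations as an affine section. As a result, the Jacobi matrix can be learned from the probe, but no algorithm can decide whether a proposed one comes from a finite bath at infinite temperature.

## Appendix A: Proof of Theorem 4

We repeatedly use the fact that positive operators with $\operatorname{tr}[EF]=0$ satisfy $EF=0$.

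Write $p=r/d$. In (P), $d$ is the probe dimension and $r$ is the rank of $P$. In (Q), take $(r,d)=(1,4)$. Experiment (T) is reduced to $(r,d)=(1,3)$ in Sec. A.5.

### A.1 Definition of the measure

Choose a prime $q>\max(d,2|\mathsf X|+2)$, and call the elements of $\mathbb Z_q$ *rows*. Give each question two rows of its own, avoiding the rows $-1,0,1$. All remaining rows are *blank*.

A question row has one *label* for each answer, and a blank row has a single label. Number the labels $1,\dots,\Lambda$, and let $\xi_i$ be the row of label $i$.

Extend an admissible array $c$ to pairs of labels as follows. For two question labels, use the corresponding entry of $c$. For a blank label $j$, put $c_{jj}=1$ and $c_{ij}=c_{ji}=c_{ii}$. If $c$ has the form (5), then $c_{ij}=\operatorname{tr}[E_iE_j]$, with $E_j=1$ for blank labels.

Let $N>4\cdot5^\Lambda$ be a power of $d$, and put $k=pN$ and $L=qN$. Since $q$ and $N$ are coprime, we identify

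$$
G=\mathbb Z_L=\mathbb Z_q\times\mathbb Z_N .
$$

The sets $\{\xi\}\times\mathbb Z_N$ are also called rows. Put $e=(0,1)$, $s_i=(\xi_i,5^i)$ and $S=\{s_1,\dots,s_\Lambda\}$. Uniqueness of base-5 expansions gives the following property.

> **(S)** For $h\le4$, two sums of $h$ elements of $S$ are equal only if they have the same summands, counted with multiplicity.

Define two even functions on $G$,

$$
\phi_c(g)=\sum_{i,j:\ s_i-s_j=g}c_{ij},\qquad
f_c(g)=\frac1L\sum_{u,u'=0}^{k-1}\phi_c\big(g+(u-u')e\big).\tag{A1}
$$

We have $\phi_c(0)=q$, and $\phi_c(s_i-s_j)=c_{ij}$ for $i\ne j$. Distinct labels in one row have $c_{ij}=0$, so $\phi_c(ue)=0$ for nonzero $u\in\mathbb Z_N$. Since $N>2k$, it follows that

$$
f_c(ue)=\frac{\max(k-|u|,0)}N,\tag{A2}
$$

where $|u|$ is the cyclic distance to zero. In particular $f_c(0)=p$.

Finally, put

$$
\hat f_c(\nu)=\frac1L\sum_{g\in\mathbb Z_L}f_c(g)e^{-2\pi i\nu g/L},\qquad
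\Phi_c(t)=\sum_{|\nu|<L}\Big(1-\frac{|\nu|}L\Big)\hat f_c(\nu)e^{i\nu t}.\tag{A3}
$$

The prefactors belonging to $\nu$ and $\nu-L$ add to one. Hence $\Phi_c(2\pi g/L)=f_c(g)$ for every integer $g$.

In (P) and (Q), define $\mu_c$ by

$$
\Phi_c(t)=p^2+p(1-p)\int e^{i\omega t}d\mu_c(\omega).\tag{A4}
$$

It is supported on $\Omega=\{1-L,\dots,L-1\}$, and we take $m=2L-1$.

### A.2 From a correlation to a Hamiltonian

Suppose $c$ is a correlation in $\mathcal N$. Put $\hat Q_{s_i}=E_i$, and $\hat Q_g=0$ for $g\notin S$. The operators $\hat Q_g$ in each row form a projective measurement. Therefore

$$
B_a=\sum_{g\in G}|g\rangle\langle g|\otimes\sum_{aN/d\le u<(a+1)N/d}\hat Q_{g+ue},\qquad a=0,\dots,d-1,
$$

is a projective measurement in $M_L\otimes\mathcal N$. Set

$$
P=B_0+\dots+B_{r-1}=\sum_g|g\rangle\langle g|\otimes\hat P_g,\qquad\hat P_g=\sum_{u=0}^{k-1}\hat Q_{g+ue}.
$$

Equation (A1) gives $L^{-1}\sum_h\operatorname{tr}[\hat P_{h+g}\hat P_h]=f_c(g)$.

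Let $H_0$ act on $\mathbb C^L$ with eigenvalue $\kappa\in\{0,\dots,L-1\}$ on the Fourier vector $L^{-1/2}\sum_ge^{2\pi i\kappa g/L}|g\rangle$. The block of $P$ between levels $\kappa$ and $\kappa'$ is $L^{-1}\sum_ge^{-2\pi i\nu g/L}\hat P_g$, where $\nu=\kappa-\kappa'$. Its squared 2-norm is $\hat f_c(\nu)$. There are $L-|\nu|$ pairs of levels with this difference. Under $H_0$ we therefore have

$$
\operatorname{tr}[P(t)P]=\Phi_c(t).\tag{A5}
$$

The shift $V|g\rangle=|g-(N/d)e\rangle$ commutes with $H_0$. It satisfies $V^d=1$ and $VB_aV^\dagger=B_{a+1}$, with indices modulo $d$.

**Experiment (P).** The operators $V^aB_0V^{-b}$ are matrix units of a unital copy of $M_d$, in which $P$ has rank $r$. Take this copy as the probe and its relative commutant as the bath. Equations (4), (A4) and (A5) give $\mu_{H_0}=\mu_c$.

**Experiment (Q).** Take $M_L\otimes\mathcal N$ as the bath. Number the Pauli matrices $\sigma^1,\sigma^2,\sigma^3$, let $\sigma^0=1$, and put

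$$
W=\sum_{a=0}^3\sigma^a\otimes B_a,\qquad H=W(1\otimes H_0)W .
$$

The operator $W$ is a self-adjoint unitary, and $W\sigma^\alpha W=\sigma^\alpha\otimes\sum_a\eta_{\alpha a}B_a$. Here $\eta_{\alpha a}=\pm1$ according to whether $\sigma^\alpha$ and $\sigma^a$ commute or anticommute. Since $\sum_{\alpha=0}^3\eta_{\alpha a}\eta_{\alpha b}=4\delta_{ab}$,

$$
1+C_x(t)+C_y(t)+C_z(t)=4\sum_a\operatorname{tr}\!\left[e^{iH_0t}B_ae^{-iH_0t}B_a\right]=16\,\Phi_c(t).
$$

Thus $\mu_H=\mu_c$. In both experiments the bath is finite when $\mathcal N$ is a matrix algebra.

### A.3 A triangular autocorrelation forces a clock

**Lemma 5 (Rigidity of windows).** *Let $\theta$ be a trace-preserving automorphism of a tracial von Neumann algebra, and let $P_u=\theta^u(P_0)$, $u\in\mathbb Z_N$, be projections. Suppose that $N>2k>0$ and $\operatorname{tr}[P_uP_0]=\max(k-|u|,0)/N$. Then the operators $Q_u=P_u(1-P_{u+1})$ form a projective measurement, and $P_u=Q_u+\dots+Q_{u+k-1}$.*

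*Proof.* Projections at cyclic distance at least $k$ are orthogonal. Put

$$
R_\ell=P_0\vee\dots\vee P_\ell,\qquad\Delta_\ell=\operatorname{tr}R_\ell-\operatorname{tr}R_{\ell-1}.
$$

For $\ell\ge1$ we have $R_\ell\vee\theta(R_\ell)=R_{\ell+1}$ and $R_\ell\wedge\theta(R_\ell)\ge\theta(R_{\ell-1})$. The identity $\operatorname{tr}(E\vee F)+\operatorname{tr}(E\wedge F)=\operatorname{tr}E+\operatorname{tr}F$ then gives $\Delta_{\ell+1}\le\Delta_\ell$.

Let $w=N-2k\ge1$. Since $P_{w+k}$ is orthogonal to $R_w$,

$$
\Delta_{w+1}+\dots+\Delta_{w+k}\ge k/N .
$$

Monotonicity now gives $\Delta_1\ge\dots\ge\Delta_{w+1}\ge1/N$. On the other hand,

$$
\Delta_1+\dots+\Delta_{w+k}\le1-k/N=(w+k)/N.
$$

Hence $\Delta_1=1/N$, and then all $w+k$ increments equal $1/N$. Thus $\operatorname{tr}R_\ell=(k+\ell)/N$ for $0\le\ell\le N-k$.

The projection $P_k$ is orthogonal to $R_0$, and $P_{k+1}$ is orthogonal to $R_1$. Comparing traces gives

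$$
P_k=R_k-R_0,\qquad P_{k+1}=R_{k+1}-R_1 .
$$

The $R_\ell$ are nested, so $P_k$ and $P_{k+1}$ commute. Applying $\theta$ shows that all consecutive $P_u$ commute, and each $Q_u$ is a projection. Moreover $Q_k=R_1-R_0=P_1(1-P_0)$. It follows that $\operatorname{tr}Q_u=1/N$ and

$$
Q_{u+k}-Q_u=P_{u+1}-P_u .
$$

Define $\chi(u)=\operatorname{tr}[P_0Q_u]-N^{-1}\mathbf 1_{\{0,\dots,k-1\}}(u)$. The last identity and the hypothesis give $\chi(u+k)=\chi(u)$. Hence $\chi$ has period $\gcd(k,N)$, which divides $w$. It vanishes at the $w+1$ consecutive points $k\le u\le N-k$, because there $Q_u\le P_u\perp P_0$. Therefore $\chi=0$.

Consequently $Q_u\le P_0$ for $0\le u<k$, and $Q_u\perp P_0$ otherwise. For any two distinct points of $\mathbb Z_N$, some window of length $k$ contains exactly one of them. The $Q_u$ are therefore mutually orthogonal. Counting traces proves both assertions. ∎

### A.4 From the autocorrelation to a correlation

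**Proposition 6 (Decoding).** *Let $c$ be admissible. Suppose a projection $P$ and a unitary $U$ in a tracial von Neumann algebra $\mathcal M$ satisfy $\operatorname{tr}[U^gPU^{-g}P]=f_c(g)$ for all integers $g$. Then $c$ is a correlation in $\mathcal M$.*

*Proof.* Put $P_g=U^gPU^{-g}$. Since $\operatorname{tr}[P_LP_0]=\operatorname{tr}P_0$, we have $P_L=P_0$. The $P_g$ are therefore indexed by $G$.

**Step (i), removing the window.** Put $Q_g=P_g(1-P_{g+e})=U^gQ_0U^{-g}$. By Eq. (A2) and Lemma 5, the $Q_g$ in each row form a projective measurement, and $P_g=\sum_{u=0}^{k-1}Q_{g+ue}$.

Let $\phi(g)=L\operatorname{tr}[Q_gQ_0]\ge0$ and $\psi=\phi-\phi_c$. Equation (A1) gives

$$
\sum_{u,u'=0}^{k-1}\psi\big(g+(u-u')e\big)=0\quad\text{for all }g .
$$

On each row this convolution has Fourier multiplier $|\sum_{u=0}^{k-1}z^u|^2$, where $z^N=1$. The multiplier vanishes only when $z^k=1$ and $z\ne1$. On each row, $\psi$ therefore has period $k$ and sum zero.

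The function $\phi_c$ vanishes at $(\xi,u)$ whenever $|u|\ge N/4$. Every coset of the nontrivial subgroup $\langle k\rangle\subset\mathbb Z_N$ contains such a $u$. Periodicity now gives $\psi\ge0$ everywhere, and hence $\psi=0$. We have shown that

$$
\operatorname{tr}[Q_gQ_h]=\phi_c(g-h)/L .\tag{A6}
$$

Call $g$ and $h$ *compatible* if $g-h\in S-S$. By Eq. (A6), incompatible points satisfy $Q_gQ_h=0$.

**Step (ii), frames.** A *frame* is one of the $2L$ labeled sets $F=z\pm S$, where $z\in G$. Its point with label $i$ is $F_i=z\pm s_i$. For $i\ne j$, the *mirror image* of $F$ in $F_i,F_j$ is the frame $F'=F_i+F_j-F$. It has the opposite sign, and $F'_i=F_j$ and $F'_j=F_i$. We need three facts.

1. The only frames containing both $F_i$ and $F_j$ are $F$ and $F'$, and $F\cap F'=\{F_i,F_j\}$.
2. A point compatible with both $F_i$ and $F_j$ lies in $F\cup F'$.
3. A point compatible with three distinct points of $F$ lies in $F$.

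Translations and reflections preserve compatibility and permute the rows, so we may take $F=S$.

For fact 1, property (S) shows that $s_i-s_j$ has only one representation as a difference of elements of $S$. This leaves one frame of each sign. A common point $s_a=s_i+s_j-s_b$ must have $a\in\{i,j\}$.

For fact 2, write the point as $h=s_i+s_a-s_b=s_j+s_{a'}-s_{b'}$. Property (S) gives $j=a$ or $j=b'$. In the first case $h\in F'$, and in the second $h\in F$.

For fact 3, suppose $h\notin S$ is compatible with $s_i,s_j,s_l$. Fact 2 gives $h=s_i+s_j-s_b=s_i+s_l-s_{b'}$. Property (S) forces $b=j$, so $h=s_i$, a contradiction.

**Step (iii), blank points commute.** Let $i\ne j$ be blank labels, and put $g=F_i$ and $h=F_j$. We show that $Q_g$ and $Q_h$ commute, again taking $F=S$.

Let $g'\ne g$ lie in the row of $g$ and be compatible with $h$. Suppose some $h'\ne h$ in the row of $h$ is compatible with both $g$ and $g'$. Write

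$$
g'-h=s_a-s_b,\qquad g-h'=s_{a'}-s_{b'},\qquad g'-h'=s_{a''}-s_{b''}.
$$

Each of these differences has first coordinate $\xi_i-\xi_j$. The identity $(g-h)+(g'-h')=(g'-h)+(g-h')$ becomes

$$
s_i+s_{a''}+s_b+s_{b'}=s_j+s_{b''}+s_a+s_{a'} .
$$

A blank row has only one label. Thus either of $a=i$ and $b=j$ would force the other and give $g'=g$. Likewise, either of $a'=i$ and $b'=j$ would give $h'=h$. Property (S) leaves only $b''=i$ and $a''=j$. Then $\xi_j-\xi_i=\xi_i-\xi_j$, which is impossible because $q$ is odd.

So no such $h'$ exists. Inserting the measurement of the row of $h$ into $Q_gQ_{g'}=0$ gives $Q_gQ_hQ_{g'}=0$. This equation also holds when $g'$ is incompatible with $h$. Summing over $g'\ne g$ in the row yields $Q_gQ_h(1-Q_g)=0$, which proves commutation.

**Step (iv), measuring the frame.** Denote the blank labels of rows $-1,0,1$ by $-,\circ,+$. By step (iii),

$$
\Pi_F=Q_{F_-}Q_{F_\circ}Q_{F_+}
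$$

is a projection. Fact 3 gives

$$
\Pi_FQ_h=0\qquad(h\notin F).\tag{A7}
$$

Distinct frames share at most two points, by fact 1. Hence the $\Pi_F$ are mutually orthogonal.

Let $F'$ be the mirror image of $F$ in $F_-,F_+$. The points $F_\circ$ and $F'_\circ$ are distinct and lie in the same row. They are the only points of $F\cup F'$ in that row. Multiplying $Q_{F_-}Q_{F_+}$ by the sum of the projections in this row and using fact 2, we obtain

$$
Q_{F_-}Q_{F_+}=\Pi_F+\Pi_{F'} .
$$

The left side has trace $1/L$, by Eq. (A6). As $F$ runs over the $L$ frames of positive sign, $F'$ runs over those of negative sign. Thus $\sum_F\operatorname{tr}\Pi_F=1$, and so $\sum_F\Pi_F=1$.

**Step (v), recovering the measurements.** Define positive operators

$$
E_i=\sum_F\Pi_FQ_{F_i}\Pi_F .
$$

By Eq. (A7), the $E_i$ belonging to any one row sum to $1$.

Let $i$ and $j$ lie in different rows. Put $g=F_i$ and $h=F_j$, and let $F'$ be the mirror image of $F$ in these points. Insert the measurement $\{\Pi_F\}$ before each factor of $\operatorname{tr}[Q_gQ_h]$. By Eq. (A7) and fact 1, only $F$ and $F'$ contribute.

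The cross terms vanish. Indeed, $g$ is the only point of $F\cap F'$ in its row, so

$$
\Pi_FQ_g\Pi_{F'}=\sum_{g'\text{ in the row of }g}\Pi_FQ_{g'}\Pi_{F'}=\Pi_F\Pi_{F'}=0 .
$$

Equation (A6) therefore reads

$$
c_{ij}/L=\operatorname{tr}[\Pi_FQ_{F_i}\Pi_FQ_{F_j}]+\operatorname{tr}[\Pi_{F'}Q_{F'_j}\Pi_{F'}Q_{F'_i}].
$$

Summing over the frames $F$ of positive sign gives $c_{ij}=\operatorname{tr}[E_iE_j]$.

Finally, let $E_{xa}$ and $E'_{xa}$ be the operators in the two rows of question $x$. For $a\ne b$ we have $\operatorname{tr}[E_{xa}E'_{xb}]=c(xa,xb)=0$, so $E_{xa}E'_{xb}=0$. Both families sum to $1$, and hence

$$
E_{xa}=E_{xa}E'_{xa}=E'_{xa}.
$$

The $E_{xa}$ are thus projections, and they satisfy Eq. (5). ∎

If $\mu_H=\mu_c$, Eqs. (4) and (A4) give the hypothesis of Proposition 6 with $U=e^{2\pi iH/L}$. The algebra $\mathcal M$ is that of the probe, the bath and, in (Q), the spectator. It is a matrix algebra when the bath is finite. Together with Sec. A.2, this proves parts (i) and (ii) for (P) and (Q).

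### A.5 Three-level observables

In (T), take $(r,d)=(1,3)$ and put $\zeta=(a_3-a_1)/2$. Define $\mu_c$ to have Fourier transform

$$
C(t)=\tfrac94a_2^2\left[\Phi_c(t)-\tfrac19\right]+\zeta^2\left[\Phi_c(t)+\tfrac13\right]\cos(t/2).\tag{A8}
$$

Now $\Omega$ consists of the $m=4L-1$ multiples of $1/2$ in $(-L,L)$.

Given a correlation $c$, take $P$ and $H_0$ from Sec. A.2 and add one bath qubit. The operator

$$
\tfrac32a_2\left(P-\tfrac13\right)\otimes1+\zeta(1-P)\otimes\sigma^z
$$

has eigenvalues $a_1,a_2,a_3$, each twice, in $M_3\otimes M_2$. It is therefore unitarily equivalent to $A\otimes1$. Under $H_0\otimes1+1\otimes\sigma^x/4$, its autocorrelation is Eq. (A8).

Conversely, suppose the autocorrelation of $A$ agrees with Eq. (A8) at the multiples of $2\pi/L$. Since $\Phi_c(2\pi)=1/3$,

$$
\operatorname{tr}[A(2\pi)A]=\tfrac12a_2^2-\tfrac23\zeta^2=\tfrac13\left(a_2^2+2a_1a_3\right).
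$$

Let $A_1,A_2,A_3$ be the spectral projections of $A$. The matrix $3\operatorname{tr}[A_i(2\pi)A_j]$ is doubly stochastic. By the rearrangement inequality, the displayed value is the minimum over such matrices, and only the order-reversing permutation attains it. Thus $A_i(2\pi)=A_{4-i}$, and

$$
A+A(2\pi)=3a_2\left(A_2-\tfrac13\right).
$$

At the sample times, the autocorrelation of the left side is

$$
2C(t)+C(t+2\pi)+C(t-2\pi)=9a_2^2\left[\Phi_c(t)-\tfrac19\right].
$$

Since $a_2\ne0$, the projection $A_2$ satisfies the hypothesis of Proposition 6. This proves parts (i) and (ii) for (T).

### A.6 Limits of finite baths

If $c\in\overline{\mathcal C_{\rm fin}}$, part (i) and continuity give $v(\mu_c)\in\mathcal K_m$.

Conversely, suppose $v(\mu_{H_s})\to v(\mu_c)$ for a sequence of Hamiltonians with finite baths. All these measures are even, so the integrals of all polynomials of degree at most $2m$ converge. In particular, $Z(\omega)=\prod_{\nu\in\Omega}(\omega-\nu)$ satisfies $\int Z^2d\mu_{H_s}\to0$.

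Fix $t$, and let $I$ be the polynomial of degree less than $m$ that interpolates $e^{i\omega t}$ on $\Omega$. The quotient $(e^{i\omega t}-I)/Z$ extends continuously to $\mathbb R$ and vanishes at infinity, so it is bounded. Hence

$$
\int e^{i\omega t}d\mu_{H_s}\longrightarrow\int I\,d\mu_c=\int e^{i\omega t}d\mu_c .
$$

Now take the tracial ultraproduct of the matrix algebras, with the unitary $U=(e^{2\pi iH_s/L})_s$. Proposition 6 shows that $c$ is a correlation in this ultraproduct. In (T), one first applies the converse argument of Sec. A.5, which uses only powers of $U$.

A projective measurement $\{E_a\}$ in the ultraproduct lifts to a sequence of projective measurements. To see this, number the outcomes, lift $\sum_aaE_a$ to self-adjoint matrices, and round their eigenvalues to the nearest outcome. Therefore $c\in\overline{\mathcal C_{\rm fin}}$, which proves part (iii). ∎

## Appendix B: Proof of Theorem 3

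### B.1 Results used from the literature

We use Tarski's decision procedure and quantifier elimination for the real numbers [20], together with three further results.

**Fact 1 (MIP\* = RE in synchronous form [6,8,19]).** *There is an algorithm that assigns to each Turing machine finite sets $\mathsf X,\mathsf Y$ and a set $\mathsf Z$ of pairs $(xa,yb)$ with the following property. The machine halts if and only if some array in $\overline{\mathcal C_{\rm fin}}$ vanishes on $\mathsf Z$.*

Here $\mathsf Z$ lists the losing answers to the question pairs that the verifier asks with positive probability. The synchronous quantum value of the game is $1$ if the machine halts, and at most $1/2$ otherwise.

**Fact 2 (Convergence of the semidefinite hierarchy [8,21]).** *The triples $(\mathsf X,\mathsf Y,\mathsf Z)$ for which no array in $\mathcal C_{\rm tr}$ vanishes on $\mathsf Z$ are recursively enumerable.*

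**Fact 3 (Sums of four projections [22]; [10], Proposition 2.4).** *For $t\in[\frac14,\frac34]$, let $c_t$ be the admissible array with four questions and two answers determined by $c_t(x1,x1)=t$ and $c_t(x1,y1)=t(4t-1)/3$ for $x\ne y$. The set of $t$ with $c_t\in\overline{\mathcal C_{\rm fin}}$ is countably infinite.*

### B.2 Exact realization by qubit baths

The measures $\mu_c$ have terminating Jacobi matrices. The next lemma moves from them to open sets of positive lists.

**Lemma 7 (Interior points).** *Given $m$, one can compute $o\in\mathbb Q^m$ and a rational $\delta>0$ with the following property. Let $v\in\mathcal K_m$ and $\lambda\in\{\frac12,\frac14,\dots\}$. Every $w$ with $\|w-(1-\lambda)v-\lambda o\|<\lambda\delta$ equals $\Psi(b)$ for a positive list $b$ produced by a qubit bath.*

*If instead $v=v(\mu_H)$ for a Hamiltonian with an arbitrary bath, the same holds with "a bath" in place of "a qubit bath".*

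*Proof.* There is a Hamiltonian $h$ for which every measured autocorrelation is $1-\gamma+\gamma\cos t$, with $\gamma>0$ algebraic. In (Q), use one bath qubit and $h=\frac14\sum_\alpha\sigma^\alpha\otimes\sigma^\alpha$. Otherwise take $h=\frac12(|1\rangle\langle2|+|2\rangle\langle1|)$, where $|1\rangle,|2\rangle$ are eigenvectors of $A$ with different eigenvalues.

For $0<\omega_1<\dots<\omega_m$, form the direct sum of $\omega_1h,\dots,\omega_mh$ and $2^m-m$ zero blocks of the same size. It has a qubit bath, at least $2m$ spectral atoms, and moments

$$
v_j=2^{-m}\gamma\sum_i\omega_i^{2j}.
$$

The Jacobian is a nonzero multiple of a Vandermonde determinant. These moment vectors therefore fill an open semialgebraic set. A search with Tarski's procedure finds a ball in this set with rational center $o$ and rational radius $\delta$.

Every $v\in\mathcal K_m$ is a limit of vectors $v'$ that a qubit bath gives for all measured observables. To obtain them, symmetrize a finite bath as in Sec. 2. Then fill a bath of dimension $2^\ell$ with as many copies as fit, use the zero Hamiltonian on the remainder, and let $\ell\to\infty$.

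For $v'$ close enough to $v$, the point $o'=(w-(1-\lambda)v')/\lambda$ lies in the ball. Mix the Hamiltonians for $v'$ and $o'$ by a direct sum with weights $1-\lambda$ and $\lambda$. The weights are dyadic, so this can be done with a qubit bath. The resulting measures have moment vector $w$ and more than $m$ atoms. Their first $m$ Lanczos coefficients are therefore positive.

For an arbitrary bath, take $v'=v$ and use the weighted direct sum of the two bath algebras. ∎

### B.3 The reduction

Given a Turing machine, apply Fact 1 and then Theorem 4. The set

$$
\mathcal B=\{v(\mu_c): c\text{ is admissible and vanishes on }\mathsf Z\}\subset\mathbb R^m
$$

is a compact polytope, possibly empty, with computable algebraic vertices. By Theorem 4(iii),

$$
\text{the machine halts}\iff\mathcal B\cap\mathcal K_m\ne\emptyset .\tag{B1}
$$

For each $\lambda\in\{\frac12,\frac14,\dots\}$, compute a finite set $\mathcal T_\lambda$ of rational lists in three steps.

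1. Choose finitely many rational points $w$ that lie within $\lambda\delta/3$ of $(1-\lambda)\mathcal B+\lambda o$ and approximate each point of that set to within $\lambda\delta/3$.
2. Discard the points outside $\Psi((0,\infty)^m)$. This is decided by solving the triangular system (2).
3. For each remaining $w$, find a positive rational list $b$ with $\|\Psi(b)-w\|<\lambda\delta/3$, and put it in $\mathcal T_\lambda$.

Suppose the machine halts, and pick $v\in\mathcal B\cap\mathcal K_m$. Some $w$ lies within $\lambda\delta/3$ of $(1-\lambda)v+\lambda o$. By Lemma 7 it survives step 2, and its list is produced by a qubit bath. Thus every $\mathcal T_\lambda$ contains such a list.

Suppose the machine does not halt. The compact set $\mathcal B$ is then at a positive distance from the closed set $\mathcal K_m$, while $\Psi(\mathcal T_\lambda)$ lies within $O(\lambda)$ of $\mathcal B$. For small $\lambda$, every list in $\mathcal T_\lambda$ is therefore excluded.

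**Part (a).** Suppose a consistency test rejected every excluded rational list. Run it in parallel on all the sets $\mathcal T_\lambda$, and stop once every list in one of them has been rejected. This procedure stops exactly when the machine does not halt. That is impossible, because the non-halting machines are not recursively enumerable.

**Part (b).** Suppose such a function $D$ existed. In each fixed dimension, the Lanczos coefficients are semialgebraic functions of $H$. For $\varepsilon=1,\frac12,\frac13,\dots$, we could therefore decide whether some bath of dimension at most $D(b,\varepsilon)$ matches $b$ to within $\varepsilon$. Rejecting at the first failure gives a consistency test that rejects every excluded list, contrary to (a).

**Part (c).** Ultraproducts show that $\overline{\mathcal C_{\rm fin}}\subseteq\mathcal C_{\rm tr}$. Every halting machine therefore has an array in $\mathcal C_{\rm tr}$ that vanishes on $\mathsf Z$. Some non-halting machine also has such an array $c$, since otherwise Fact 2 would enumerate the non-halting machines.

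By Theorem 4(ii), the point $v(\mu_c)\in\mathcal B$ comes from a bath. By the second statement of Lemma 7, every $\mathcal T_\lambda$ contains a list produced by a bath. For small $\lambda$, that list is excluded. Its bath is infinite-dimensional, because traces on finite-dimensional algebras are limits of normalized matrix traces.

**Part (d).** Apply Theorem 4 with four questions and two answers. The map $t\mapsto v(\mu_{c_t})$ is affine. By Fact 3, the preimage of $\mathcal K_m$ in $[\frac14,\frac34]$ is countably infinite. A semialgebraic subset of the line is a finite union of points and intervals, so $\mathcal K_m$ is not semialgebraic.

Lemma 7 shows that $\mathcal K_m$ is the closure of the image of the realizable lists under $\Psi$. Polynomial images and closures of semialgebraic sets are semialgebraic. Hence the realizable lists of length $m$ do not form a semialgebraic set. ∎

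## References

1. S. Matsuura, Y. Kawamura, J. Salfi and S. Iso, *Quantum Krylov Learning*, arXiv:2610.00537.
2. C. Di Franco, M. Paternostro and M. S. Kim, *Hamiltonian tomography in an access-limited setting without state initialization*, Phys. Rev. Lett. **102**, 187203 (2009).
3. A. Sone and P. Cappellaro, *Hamiltonian identifiability assisted by a single-probe measurement*, Phys. Rev. A **95**, 022335 (2017).
4. S. Chen, J. Cotler and H.-Y. Huang, *Quantum Probe Tomography*, arXiv:2510.08499.
5. S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang and Z.-Y. Wei, *Learning Many-Body Hamiltonians Using a Local Probe*, arXiv:2610.02157.
6. Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, *MIP\* = RE*, arXiv:2001.04383.
7. V. S. Viswanath and G. Müller, *The Recursion Method* (Springer, 1994).
8. V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov and A. Winter, *Estimating quantum chromatic numbers*, J. Funct. Anal. **270**, 2188 (2016).
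9. U. Haagerup and M. Musat, *An asymptotic property of factorizable completely positive maps and the Connes embedding problem*, Commun. Math. Phys. **338**, 721 (2015).
10. M. Musat and M. Rørdam, *Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla*, arXiv:1806.10242.
11. L. J. Landau and R. F. Streater, *On Birkhoff's theorem for doubly stochastic completely positive maps of matrix algebras*, Linear Algebra Appl. **193**, 107 (1993).
12. H. Fu, C. A. Miller and W. Slofstra, *The membership problem for constant-sized quantum correlations is undecidable*, arXiv:2101.11087.
13. L. Mančinska, P. Spaas and T. Spirig, *Gap-preserving reductions and RE-completeness of independent set games*, arXiv:2505.05253.
14. T. S. Cubitt, J. Eisert and M. M. Wolf, *Extracting dynamical equations from experimental data is NP hard*, Phys. Rev. Lett. **108**, 120503 (2012).
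15. L. B. Vieira, S. Milz, G. Vitagliano and C. Budroni, *Witnessing environment dimension through temporal correlations*, arXiv:2305.19175.
16. B. Codenotti, I. Gerace and S. Vigna, *Hardness results and spectral techniques for combinatorial problems on circulant graphs*, Linear Algebra Appl. **285**, 123 (1998).
17. G. O. H. Katona, *A simple proof of the Erdős–Chao Ko–Rado theorem*, J. Combin. Theory B **13**, 183 (1972).
18. Z. Ji, *Binary constraint system games and locally commutative reductions*, arXiv:1310.3794.
19. I. Goldbring and B. Hart, *The universal theory of the hyperfinite II₁ factor is not computable*, arXiv:2006.05629.
20. A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (University of California Press, 1951).
21. M. Navascués, S. Pironio and A. Acín, *A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations*, New J. Phys. **10**, 073013 (2008).
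22. S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samoilenko, *On sums of projections*, Funct. Anal. Appl. **36**, 182 (2002).
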